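# A Weak-key Test Certifying the Asymptotic Failure Rate of Bit-flipping Decoding of QC-MDPC Codes with Subquadratic Key Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chosen-ciphertext security proofs for QC-MDPC cryptosystems require an exponentially small decoding failure rate. The available estimates either rest on statistical assumptions about the decoder or need keys at least quadratic in the security parameter $\lambda$. We give a quasi-linear-time test that accepts almost all keys, and prove an unconditional asymptotic failure bound for every accepted key. The circulant size $p$ is prime, and the column weight $v$ lies between constant multiples of $\sqrt p$ and $\sqrt{p\ln p}$. The bound covers two iterations of majority bit flipping, either randomized in-place or out-of-place, on random errors of weight up to any fixed fraction below one of $t^*=p\ln v/(4v)$. At rate $1/2$, with error weight and row weight asymptotic to $\lambda$, it gives failure rate at most $e^{-(c-o(1))\lambda}$ with $p\sim c\lambda^2/\ln\lambda$, for every $c>2$. For the out-of-place decoder with a cap on the weight of its estimate, we also show that $t^*$ is the threshold, and that close to it weak keys must be discarded.

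## 1 Introduction

Quasi-Cyclic Moderate-Density Parity-Check (QC-MDPC) codes [11] give McEliece-type cryptosystems with compact keys, such as BIKE. At rate $1/2$, the private key is a pair of sparse $p\times p$ circulant matrices of column weight $v$, and encryption adds $t$ errors. Information set decoding costs $2^{(1+o(1))\lambda}$ against both the message and the key when $t\sim2v\sim\lambda$ [5]. The public-key size $p$ is then determined by the need to decode reliably.

Bit-Flipping (BF) decoders have a nonzero Decoding Failure Rate (DFR), and their failures reveal the private key [6]. The standard transformations providing chosen-ciphertext security therefore ask for *$\delta$-correctness* [8]: the failure probability, averaged over key generation, must be at most $\delta\approx2^{-\lambda}$. Such values are beyond the reach of simulation.

One line of work estimates the DFR through models. It includes Markov chains and extrapolation [17, 2], and closed formulae derived under independence assumptions [19, 3, 1]. In such models a parity check has bias about $e^{-2vt/p}$, and a vote among $v$ checks is useful while this bias exceeds $v^{-1/2}$. They thus predict a decoding threshold at $t^*=p\ln v/(4v)$. A comparable analysis is rigorous when the checks voting on a bit are otherwise disjoint [9], which is far from true for MDPC codes.

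A second line gives unconditional bounds for a given code. Tillich [19] uses the largest intersection between two columns of the parity-check matrix, and Santini et al. [16] use the whole matrix of intersections. Both ignore the cancellation of errors within a check. For typical keys this confines them to $t=O(p/v)$, a factor $\ln v$ below $t^*$, and hence to $p=\Omega(\lambda^2)$.

Santini, Barenghi, Pelosi, Baldi and Chiaraluce [15] introduced the Randomized In-Place (RIP) decoder, and proposed to discard weak keys by evaluating a code-specific bound during key generation. Their analysis assumes independent bit decisions. Several classes of weak keys, and filters against them, have since been studied [18, 20, 10]. Filtering the known classes, however, gives no guarantee on the keys that remain.

**Contributions.** We carry out the program of [15] without statistical assumptions, asymptotically and up to the predicted threshold. We give a test that accepts a $1-o(1)$ fraction of the keys (Lemma 1). For every accepted key and every fixed $\tau<1$, we bound the DFR of two majority iterations on $t\le\tau t^*$ random errors (Theorem 1). When $v^2/p=\Theta(\ln v)$, the bound is $e^{-(2-o(1))t^*}$. To our knowledge, this gives the first proof of $2^{-\lambda}$-correctness for QC-MDPC keys of subquadratic size (Corollary 1).

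For the out-of-place decoder with a cap on the weight of its estimate, we prove two lower bounds (Theorem 2). Decoding fails at any fixed multiple of $t^*$ greater than one. Moreover, if no key is discarded, the exponent of the average DFR, divided by $t^*$, tends to zero as $t/t^*$ approaches one. All our results are asymptotic, and we make no numerical claim about deployed parameters.

The proof of Theorem 1 uses no randomness of the code. We extract from a failing error a *core*, each element of which has a noticeable effect on the wrong decisions, and show that cores are rare because a random part of a core predicts the rest. The use of cores follows Harel, Mousset and Samotij [7], and prediction from a subset is in the spirit of the container method [4]. Complex analysis was used to extrapolate from subsamples by Moitra and Saks [12]. Leaving a few residual errors to a second iteration is an idea of [19].

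## 2 Preliminaries

Fix an integer $n_0\ge2$, let $p$ be prime, and put $n=n_0p$. A *key* is a matrix $\mathbf H=[\mathbf H_0,\dots,\mathbf H_{n_0-1}]$ with entries $h_{i,j}\in\{0,1\}$. Column $j$ of the circulant block $\mathbf H_a$ has support $A_a+j$, where $A_a\subseteq\mathbb Z_p$ has size $v$. In a uniform key the sets $A_a$ are independent and uniform. We call rows *checks* and columns *positions*.

As in [15], $\gamma_{x,y}$ is the number of checks shared by positions $x\ne y$, and $\gamma_{x,x}=0$. For $D\subseteq\mathbb Z_p$ we write $\widehat D(\xi)=\sum_{d\in D}e^{2\pi\mathrm i\xi d/p}$. The indicator vector of a set $I$ is $\mathbf 1_I$, and $z_+=\max\{z,0\}$.

Throughout the paper $v\to\infty$ and, for fixed positive constants $c_1,c_2$,
$$c_1\le\kappa:=v^2/p\le c_2\ln v .$$
We put
$$q=\frac vp,\qquad \rho=1-2q,\qquad L=\ln^2n,\qquad g=(\sqrt\kappa+\ln\ln n)^2,$$
$$t^*=\frac{\ln v}{4q},\qquad t_0=\frac v{2g},\qquad m=\lfloor v/L^2\rfloor,\qquad M=mv .$$
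Thus $\kappa\le g=o(L)$ and $m=o(t_0)$. The numbers $t^*,t_0,m,1/q$ are all $v^{1+o(1)}$, while $n$ and $M$ are $v^{2+o(1)}$. Inequalities are asserted for sufficiently large $v$. Asymptotic terms may depend on fixed constants, but not on the key.

The decoder receives the syndrome $\mathbf s=\mathbf e\mathbf H^\top$ of a uniform error $\mathbf e$ of weight $t$, and maintains an estimate $\hat{\mathbf e}$. Position $j$ is *wrong* if $\hat e_j\ne e_j$. Its counter $\mathtt{upc}_j$ is the number of currently unsatisfied checks involving it. We denote by $\mathrm{DFR}(\mathbf H,t)$ the probability, over $\mathbf e$ and the decoder's randomness, that the decoder does not return $\mathbf e$.

## 3 Randomized In-place Decoder and Key Test

We analyze the RIP decoder of [15] with two iterations and the majority threshold.

> **Algorithm 1.** Set $\hat{\mathbf e}\leftarrow\mathbf 0$ and repeat the following twice.
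>
> 1. Draw a uniform permutation of the $n$ positions.
> 2. Visit the positions $j$ in that order. If $\mathtt{upc}_j>v/2$, flip $\hat e_j$ and add column $j$ of $\mathbf H$ to $\mathbf s$.
>
> Return $\hat{\mathbf e}$.

The *out-of-place* variant computes all the counters of an iteration before flipping. Either decoder is called *capped* if it aborts when the weight of $\hat{\mathbf e}$ exceeds $t+v$.

### 3.1 Testing a Given Code

Let $D_{a,b}$ be the set of $d\in\mathbb Z_p$ such that $|A_a\cap(A_b+d)|>g$, with $d=0$ excluded when $a=b$.

**Definition 1.** A key is *accepted* if the following hold.

- **(T1)** $\gamma_{x,y}\le L$ for all $x,y$.
- **(T2)** $\sum_a|\widehat{A_a}(\xi)|^2\le vL$ for all $\xi\ne0$.
- **(T3)** $|D_{a,b}|\le p/L^3$ and $|\widehat{D_{a,b}}(\xi)|\le v/L^3$ for all $a,b$ and all $\xi\ne0$.

The test lists $O(v^2)$ differences and computes a constant number of Fourier transforms. It therefore takes $O(n\ln n)$ arithmetic operations.

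**Lemma 1.** *A uniform key is accepted with probability $1-o(1)$.*

*Proof.* See Appendix A.

We record two properties of accepted keys. By (T2), the real matrix $(h_{i,j}-q)$ has squared operator norm at most $vL$. Hence, for a uniform position $x$ and all real numbers $\beta_i$,
$$\mathbb E_x\Big(\sum_i\beta_i(h_{i,x}-q)\Big)^2\le\frac{vL}n\sum_i\beta_i^2. \tag{1}$$

Next, consider the $0/1$ matrix marking the pairs with $\gamma_{x,y}>g$. By (T3), each of its blocks is a constant matrix with entries at most $L^{-3}$, plus a matrix of norm at most $v/L^3$. Sets $S,X$ of positions therefore span at most $L^{-3}\big(|S||X|+n_0v\sqrt{|S||X|}\big)$ marked pairs. Together with (T1), this gives
$$\sum_{j\in S}\sum_{x\in X}(\gamma_{j,x}-g)_+=O(M/L)\qquad\text{whenever }|S|=m,\ |X|\le v. \tag{2}$$

### 3.2 Certifying the Failure Rate

**Theorem 1.** *Fix $0<\tau<1$. In the regime of Section 2, every accepted key $\mathbf H$ and every $t\le\tau t^*$ satisfy*
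$$\mathrm{DFR}(\mathbf H,t)\le v^{-(1-o(1))t_0}=\exp\Big(-(2-o(1))\frac\kappa g\,t^*\Big).$$
*This holds for Algorithm 1 and for its out-of-place variant, capped or not. If $\kappa=\Theta(\ln v)$, the bound is $e^{-(2-o(1))t^*}$.*

For $v=\Theta(\sqrt n)$, the theorem covers $\Theta(\sqrt n\ln n)$ errors with failure rate $\exp(-\Omega(\sqrt n\ln n/(\ln\ln n)^2))$. Cryptographic parameters give the following.

**Corollary 1.** *Fix $c>2$. Let $n_0=2$, $t=\lambda$ and $v\sim\lambda/2$, and let $p\sim c\lambda^2/\ln\lambda$ be prime. For each decoder in Theorem 1, every accepted key satisfies*
$$\mathrm{DFR}(\mathbf H,t)\le e^{-(c-o(1))\lambda}.$$

*Proof.* Here $\kappa\sim(\ln\lambda)/(4c)$ and $t^*\sim c\lambda/2$, so $t/t^*\to2/c<1$. ∎

Suppose that key generation is repeated until the key is accepted, and that encryption draws a uniform error. The resulting scheme is then $2^{-\lambda}$-correct for large $\lambda$. Its public key has $p$ bits when a block is invertible, as happens with the customary choice of $v$ odd and $2$ primitive modulo $p$. By Lemma 1, the rejection step increases the probability of any event, including key or message recovery, by a factor of at most $1+o(1)$.

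## 4 Bounding the DFR of the RIP Decoder

In this section we prove Theorem 1. Fix an accepted key, a weight $1\le t\le\tau t^*$, and a constant $0<\varepsilon<1/10$. We use only the row and column weights of $\mathbf H$, together with (T1), (1) and (2).

### 4.1 Fixing the Wrong Decisions

Suppose that fewer than $m$ positions are wrong. By (T1), the counter of a correct position is at most $mL<v/2$, and that of a wrong position is at least $v-mL>v/2$. One iteration of either decoder then removes all errors. If the first iteration ends in such a state, the cap is never exceeded either. It thus suffices to bound the probability that the first iteration leaves at least $m$ wrong positions.

A *witness* consists of a set $S$ of $m$ positions and, for each $j\in S$, an integer $0\le k_j\le t$ and a set $R_j\subseteq S\setminus\{j\}$. Put $a_{j,i}=h_{i,j}\prod_{y\in R_j}(1-2h_{i,y})$. For positions $x_1,\dots,x_t$, let $\mathcal E$ be the event that they are distinct and that, for every $j\in S$,
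$$j\notin\{x_1,\dots,x_{k_j}\}\qquad\text{and}\qquad X_j:=\sum_ia_{j,i}\prod_{l\le k_j}(1-2h_{i,x_l})\le0 .$$

**Lemma 2.** *Let $x_1,\dots,x_t$ be independent and uniform. Then $\mathrm{DFR}(\mathbf H,t)\le v^{o(t_0)}\max\Pr(\mathcal E)$, where the maximum is over all witnesses.*

*Proof.* For the RIP decoder, list the error positions in reverse order of visit during the first iteration. Since the permutation is uniform, the list is a uniform tuple of distinct positions. Let $S$ consist of the first $m$ positions that are wrong after their visit. Let $k_j$ count the errors visited after $j$, and let $R_j$ be the part of $S$ visited before $j$.

When $j$ is visited, the other wrong positions are exactly $R_j\cup\{x_1,\dots,x_{k_j}\}$. Its counter is therefore $(v-X_j)/2$ if it is correct, and $(v+X_j)/2$ if it is wrong. In both cases a wrong decision implies $X_j\le0$. The witness is determined by the ordered set $S$ and the numbers $k_j$, so there are at most $(n(t+1))^m$ choices.

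For the out-of-place decoder, list the errors in random order, and let $S$ be any $m$ positions left wrong. Specify each element of $S$ together with its index in the list, if it has one. There are again at most $(n(t+1))^m$ choices. For each choice, let $S'$ be the set of elements having an index, and relabel so that these indices come last. Then $\mathcal E$ holds with $k_j=t-|S'|$ and $R_j=S'\setminus\{j\}$.

The union bound costs $v^{O(m)}=v^{o(t_0)}$. Independent positions are distinct with probability at least $e^{-t^2/n}=v^{-o(t_0)}$, which completes the proof. ∎

From now on the witness is fixed, and the $x_l$ are independent and uniform. Let $d_i=\sum_{j\in S}h_{i,j}$. By (T1),
$$\sum_id_i=M,\qquad\sum_id_i(d_i-1)\le Lm^2\le M/L,\qquad\sum_id_i^2\le2M. \tag{3}$$
Put $\psi_{i,l}=2(h_{i,x_l}-q)/\rho$, so that $1-\psi_{i,l}=(1-2h_{i,x_l})/\rho$. For a set $K$ of checks, define the multilinear polynomial
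$$F_K(y_1,\dots,y_t)=\frac1M\sum_{j\in S}\sum_{i\in K}a_{j,i}\prod_{l\le k_j}(1-y_l\psi_{i,l}).$$
We write $F$ when $K$ contains all checks, and $\partial_l$ for the derivative in $y_l$. The variable $y_l$ switches the $l$-th error on or off. On $\mathcal E$,
$$F(1,\dots,1)=\frac1M\sum_{j\in S}\rho^{-k_j}X_j\le0. \tag{4}$$

The two possible values of $\psi_{i,l}$ are $-2q/\rho$ and $2+2q/\rho$. Hence
$$|\psi_{i,l}|\le3(h_{i,x_l}+q),\qquad|1-u\psi_{i,l}|\le1/\rho\quad\text{for }u\in\mathbb C,\ |2u-1|\le1. \tag{5}$$
For $x_l\ne x_{l'}$, it follows that
$$\sum_i|\psi_{i,l}\psi_{i,l'}|\le9(\gamma_{x_l,x_{l'}}+3\kappa)\le36L. \tag{6}$$

### 4.2 Predicting Errors from a Subsample

Fix a set $K$ of checks and disjoint sets $T,G\subseteq\{1,\dots,t\}$, and let $r=|T\cup G|$. Fix also a constant $0<\alpha<1$ and a probability measure $\nu$ on $[0,\alpha]$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

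Let $U$ contain each element of $G$ independently with probability $\alpha$. For $l\in G$, define
$$Q_l(u)=\partial_lF_K\big(\mathbf 1_T+\tfrac u\alpha\mathbf 1_U\big),\qquad P_l(u)=\partial_lF_K(\mathbf 1_T+u\mathbf 1_G).$$
Multilinearity gives $\mathbb E_UQ_l=P_l$. For $u\in[0,\alpha]$, changing the membership of $l'$ in $U$ changes $y_{l'}$ by at most one. The Efron–Stein inequality and (5) thus give
$$\mathbb E_U\|Q_l-P_l\|_\nu^2\le V_l:=\frac{\rho^{-2r}}{M^2}\sum_{l'\in G\setminus\{l\}}\Big(\sum_{i\in K}d_i|\psi_{i,l}\psi_{i,l'}|\Big)^2. \tag{7}$$
Given $x_1,\dots,x_t$, call $l\in G$ *$\Delta$-visible* for $F_K$ if $\Pr_U(\|Q_l\|_\nu\ge\Delta)\ge1-\varepsilon$.

**Lemma 3.** *Let $k\ge t_0/2$ and $k'=\lfloor(1-\alpha)(1-\varepsilon)k\rfloor$. The probability that at least $k$ indices are $\Delta$-visible is at most*
$$\big(\rho^{-2r}\Delta^{-2}v^{-3+o(1)}\big)^{k'}.$$

*Proof.* Let $Z$ count the indices $l\in G\setminus U$ with $\|Q_l\|_\nu\ge\Delta$. The polynomial $Q_l$ does not depend on whether $l\in U$. If $k$ indices are visible, we therefore have $\mathbb E_UZ\ge k'$. Since $Z$ is an integer not exceeding $t$, this implies $\Pr_U(Z\ge k')\ge1/t$.

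Now condition instead on $U$ and on the positions indexed by $T\cup U$. For $l\in G\setminus U$,
$$Q_l(u)=\frac1M\sum_i\beta_{l,i}(u)\psi_{i,l},\qquad|\beta_{l,i}(u)|\le\rho^{-r}d_i\quad(0\le u\le\alpha),$$
where the coefficients are fixed by the conditioning. The events $\|Q_l\|_\nu\ge\Delta$ are thus independent. By (1), (3) and Markov's inequality, each has probability at most
$$\theta=\frac{8vL\,\rho^{-2r-2}}{nM\Delta^2}=\rho^{-2r}\Delta^{-2}v^{-3+o(1)}.$$
The required probability is at most $t\Pr(Z\ge k')\le t\binom t{k'}\theta^{k'}$. Finally, $t\binom t{k'}\le t(et/k')^{k'}\le v^{o(k')}$. ∎

To establish visibility, we pass from a value of $P_l$ outside $[0,\alpha]$ to its norm on that interval. We use a form of the classical two-constants theorem [14].

**Lemma 4.** *Let $\Omega$ be an open disc, $J\subset\Omega$ a closed real segment of positive length, and $u_0\in\Omega\setminus J$. There are $0<\omega<1$ and a probability measure $\nu$ on $J$ such that every polynomial $P$ with $|P|\le\Lambda$ on $\Omega$ satisfies*
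$$|P(u_0)|\le\|P\|_\nu^{\omega}\,\Lambda^{1-\omega}.$$
*For $\Omega=\{|u|<2\}$, $u_0=1$ and $J=[0,\alpha]$, we have $\omega\to1$ as $\alpha\to1$.*

*Proof.* Take the harmonic measure of $\Omega\setminus J$ at $u_0$. Let $\omega$ be its mass on $J$, and $\nu$ its normalized restriction to $J$. Subharmonicity gives $\ln|P(u_0)|\le\omega\int\ln|P|\,d\nu+(1-\omega)\ln\Lambda$, and Jensen's inequality gives the first claim.

For the second, put $z=2u/\alpha-1$ and $\varphi(u)=\ln|z+\sqrt{z^2-1}|$, using the branch of larger modulus. This function is harmonic off $J$, vanishes on $J$, and exceeds $1$ on $|u|=2$. By the maximum principle, $1-\omega\le\varphi(1)$, which tends to zero. ∎

### 4.3 Excluding Large and Small Cores

The first lemma below shows that a failure can almost always be attributed to $O(t_0)$ errors. The second bounds the probability that so few errors suffice.

**Lemma 5.** *There is a constant $C=C(\tau)$ such that, outside an event of probability at most $v^{-t_0}$, the event $\mathcal E$ implies*
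$$F(\mathbf 1_I)\le\varepsilon\quad\text{for some }I\subseteq\{1,\dots,t\}\text{ with }|I|\le Ct_0. \tag{8}$$

*Proof.* See Appendix B.

**Lemma 6.** *For every constant $C$, the probability that both $\mathcal E$ and (8) hold is at most $v^{-(1-8\varepsilon-o(1))t_0}$.*

*Proof.* See Appendix C.

Both estimates are uniform in the witness. With Lemma 2 they give $\mathrm{DFR}(\mathbf H,t)\le v^{-(1-8\varepsilon-o(1))t_0}$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## 5 Assessing the Threshold and the Need for a Test

**Theorem 2.** *Consider the capped out-of-place decoder, in the regime of Section 2.*

*i) Fix $\tau>1$. If $\tau t^*\le t=O(t^*)$, every accepted key has $\mathrm{DFR}(\mathbf H,t)=1-o(1)$.*

*ii) Fix $0<\varepsilon\le1/20$. If $(1-\varepsilon^2/n_0)t^*\le t\le t^*$, the average of $\mathrm{DFR}(\mathbf H,t)$ over all keys is at least $e^{-\varepsilon(16v+t)}$.*

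*Proof.* See Appendix D.

For this decoder, part i) shows that the constant $2$ in Corollary 1 cannot be lowered. Part ii) shows that some filtering is necessary when $c$ is close to $2$. Indeed, for every $\zeta>0$ there is $c>2$ for which the unfiltered average DFR exceeds $e^{-\zeta\lambda}$, while every accepted key has DFR below $e^{-2\lambda}$. The keys responsible have unevenly spread supports, like the gathering keys whose failure rates were studied experimentally in [20].

## 6 Conclusions

A quasi-linear test on the private key suffices to certify an exponentially small DFR at any fixed fraction below one of the threshold predicted by the independence models. For rate $1/2$, this yields $2^{-\lambda}$-correctness with $p\sim c\lambda^2/\ln\lambda$ for every $c>2$, using two decoding iterations.

Two questions remain open. The test and the error terms are designed for asymptotic use, and a bound at $\lambda=128$ would need much sharper finite-length estimates. Also, our lower bounds concern only the capped out-of-place decoder. We do not prove them for the RIP decoder or for arbitrary efficient decoders.

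## A Proof of Lemma 1

For $\xi\ne0$, apply Hoeffding's inequality for sampling without replacement to the real and imaginary parts of $\widehat{A_a}(\xi)$. It gives $\Pr(|\widehat{A_a}(\xi)|^2>vL/n_0)\le4e^{-L/(4n_0)}$. Thus (T2) holds with probability $1-o(1)$.

**Passing to independent draws.** The number of uniform draws from $\mathbb Z_p$ needed to collect $v$ distinct values exceeds $v$ by at most $\kappa$ on average. Hence, for some $v'\in[v,v+L]$, a sequence of $v'$ draws has exactly $v$ distinct values with probability at least $1/(3L)$.

Let each $A_a$ now be the set of values of $v'$ independent draws. Conditioned on all the sets having size $v$, the key is uniform. It suffices to show that (T1) and (T3) fail with probability $o(L^{-n_0})$ in this model.

**Bounding intersections.** We use the following consequence of Chernoff's bound. If adapted increments lie in $[0,2]$ and their conditional means sum to at most $\mu$, their total reaches $y\ge\mu$ with probability at most
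$$\exp\big(-(\sqrt y-\sqrt\mu)^2/4\big). \tag{9}$$
Reveal the draws one at a time, block by block. Then (9) applies with $\mu=v'^2/p=\kappa+o(1)$ to each count $|A_a\cap(d\pm A_b)|$, other than the trivial count $|A_a\cap A_a|$. With probability $1-O(pe^{-L/5})$, all these counts are therefore at most $L$. This proves (T1).

Each count exceeds $g-4$ with probability at most $\varpi=\exp(-(\ln\ln n)^2/5)$, which is smaller than any fixed power of $1/L$. Markov's inequality gives the size condition in (T3).

**Bounding Fourier coefficients.** Fix $a,b$. Regard $W=(\widehat{D_{a,b}}(\xi))_{\xi\ne0}$ as a vector in $\mathbb R^{2(p-1)}$ depending on the draws $z_1,z_2,\dots$ of these blocks. Let $\|\cdot\|$ be the $\ell_{\ln p}$ norm, which is within a constant factor of the maximum norm. Martingale differences $Y_k$ in this space satisfy [13]
$$\mathbb E\Big\|\sum_kY_k\Big\|^2\le O(\ln p)\sum_k\mathbb E\|Y_k\|^2. \tag{10}$$

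If $a\ne b$, translating one block shows that $\Pr(d\in D_{a,b})$ does not depend on $d$. If $a=b$, dilation shows the same for $d\ne0$. In both cases $\|\mathbb EW\|=O(1)$. Translating all the draws together leaves $W$ unchanged, so $\mathbb E[W\mid z_k]=\mathbb EW$ for every $k$.

Let $Y_k$ be the Doob martingale differences of $W$. We have just seen that $\mathbb E[Y_k\mid z_k]=0$. Conditionally on $z_k$, expand $Y_k$ as a martingale in $z_1,\dots,z_{k-1}$. Its differences are conditional expectations of $(1-\mathbb E_k)(1-\mathbb E_l)W$, where $\mathbb E_k$ averages over $z_k$. In this expression we may replace $W$ by
$$\nabla_{k,l}W=W-W^{(k)}-W^{(l)}+W^{(k,l)},$$
where superscripts indicate omitted draws. Two applications of (10), with Jensen's inequality, give
$$\mathbb E\|W-\mathbb EW\|^2\le O(L)\sum_{l<k}\mathbb E\|\nabla_{k,l}W\|^2. \tag{11}$$

Write $x=z_k$ and $y=z_l$, and let $R$ be the set of values of the other draws. A value $d$ can contribute to $\nabla_{k,l}W$ only if its intersection count without $x,y$ exceeds $g-4$, and
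$$d=\pm(x-y)\qquad\text{or}\qquad d\in\pm(x-R)\cap\pm(y-R).$$
Indeed, if the displayed condition fails, one of the two draws has no effect on that count, whether or not the other is present.

Let $Z$ count these values of $d$, so that $\|\nabla_{k,l}W\|=O(Z)$ and $Z=O(v)$. Since $x,y$ are independent of the other draws,
$$\mathbb EZ\le p\varpi\big(2/p+(4v'/p)^2\big)=O(\varpi L),\qquad\mathbb E[Z\mid x=y]=O(\varpi v).$$
If $x\ne y$ and all the counts considered above are at most $L$, then
$$Z\le2+2|R\cap(R+x-y)|+2|R\cap(x+y-R)|=O(L).$$
Consequently,
$$\mathbb EZ^2=O(\varpi L^2)+O(\varpi v^2/p)+O(v^2pe^{-L/5})=O(\varpi L^2).$$
The right side of (11) is thus $O(v^2\varpi L^3)$. By Markov's inequality, the Fourier condition in (T3) fails with probability $O(\varpi L^9)=o(L^{-n_0})$. ∎

## B Proof of Lemma 5

Put $\eta=(1-\tau)/12$, so that $\rho^{-t}\le v^{1/2-6\eta+o(1)}$.

**Discarding crowded checks.** Let $z=1+\eta$, and let $N=O(\ln v)$ be the least integer with $z^N\ge v^{1/2-\eta}$. We scan $l=1,\dots,t$ and label each index good or bad. Let $f_i$ count the good indices so far whose position is involved in check $i$, and put
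$$\phi_i=d_iz^{\min\{f_i,N\}},\qquad\Phi=\sum_i\phi_i\ge M.$$
The next index $l$ is *bad* if $\sum_i\phi_ih_{i,x_l}>2q\Phi$. By (1) and (3), this has conditional probability at most
$$\frac{vL}n\cdot\frac{2Mz^{2N}}{q^2M^2}=v^{-2\eta+o(1)}.$$
A union bound over sets of $\lceil t_0/\eta\rceil$ indices shows that fewer than $t_0/\eta$ indices are bad, except with probability $v^{-(2-o(1))t_0}$. Assume from now on that this is so.

A good index multiplies $\Phi$ by at most $1+2\eta q$. Hence $\Phi\le Mv^{\eta/2}$ throughout. Call a check *crowded* if $f_i\ge N$ at the end of the scan. The sum of $d_i$ over the crowded checks is at most $\Phi z^{-N}$. Also, each good index increases $\sum_id_i(f_i-N)_+$ by at most $2q\Phi z^{-N}$. With the final values of $f_i$ and $\Phi$, we obtain
$$\sum_{i\text{ crowded}}d_i(f_i+qt)\le(N+3qt)\Phi z^{-N}\le Mv^{-1/2+2\eta}. \tag{12}$$

**Extracting a core.** Assume $\mathcal E$, and choose $I$ minimizing $F(\mathbf 1_I)+\varepsilon|I|/t$. By (4), $F(\mathbf 1_I)\le\varepsilon$. Comparing $I$ with $I\setminus\{l\}$ gives
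$$\partial_lF(\mathbf 1_I)\le-\varepsilon/t\qquad(l\in I). \tag{13}$$
Suppose that $r=|I|>Ct_0$, where $C\ge2/\eta$ will be chosen below. Split $I$ into its bad part $T$ and its good part $G$. Then $|G|\ge r/2$.

Let $K$ be the set of checks that are not crowded. On $[0,1]^t$, (5) gives
$$|\partial_lF-\partial_lF_K|\le E_l:=\frac{\rho^{-t}}M\sum_{i\notin K}d_i|\psi_{i,l}|.$$
By (12), $\sum_{l\in G}E_l\le v^{-4\eta+o(1)}$.

Define $P_l$ and $V_l$ as in Section 4.2, using this $K$. For $i\in K$ we have $\sum_{l\in G}|\psi_{i,l}|\le3(N+qt)$. The Cauchy–Schwarz inequality, (6) and (3) then give
$$\sum_{l\in G}V_l\le\frac{36L\rho^{-2t}}{M^2}\sum_{i\in K}d_i^2\Big(\sum_{l\in G}|\psi_{i,l}|\Big)^2\le v^{-1-12\eta+o(1)}.$$
Thus all but $v^{1-\eta+o(1)}=o(r)$ indices of $G$ satisfy
$$E_l\le v^{-1-3\eta},\qquad V_l\le v^{-2-11\eta}. \tag{14}$$
In particular, at least $r/3$ indices do.

**Establishing visibility.** Let $l$ satisfy (14). By (13), $|P_l(1)|\ge v^{-1-o(1)}$.

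For $|u|<2$, a factor $1-u\psi_{i,l'}$ has modulus at most $6$ if $h_{i,x_{l'}}=1$, and at most $\rho^{-2}$ otherwise. For $i\in K$, the first case occurs for fewer than $N$ indices of $G$. Hence $|P_l(u)|\le6^{N+1}\rho^{-2t}\le v^{c_3}$ on this disc, where $c_3$ depends only on $\tau$.

In the second part of Lemma 4, choose $\alpha=\alpha(\tau)$ so close to $1$ that $(1+c_3(1-\omega))/\omega<1+\eta$. The corresponding measure $\nu$ depends only on $\tau$, and $\|P_l\|_\nu\ge v^{-1-\eta}$.

By (7) and (14), $\|Q_l-P_l\|_\nu\le v^{-1-3\eta}$ with probability $1-o(1)$ over $U$. Replacing $F_K$ by $F$ changes $Q_l$ by at most $E_l$ on $[0,\alpha]$. So $l$ is $v^{-1-2\eta}$-visible for $F$. This conclusion no longer involves the random set $K$.

**Counting.** Fix $T,G$ of total size $r$, and apply Lemma 3 to $F$ with $k=r/3$ and $\Delta=v^{-1-2\eta}$. The base of the resulting power is at most $v^{-8\eta+o(1)}$, so the probability is at most $v^{-2\eta(1-\alpha)r}$.

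There are at most $2^r\binom tr\le v^{o(r)}$ choices of $T,G$. Take $C=2/(\eta(1-\alpha))$. Summing over $r>Ct_0$ gives at most $v^{-2t_0}$. Adding the probability of having too many bad indices leaves a total below $v^{-t_0}$. ∎

## C Proof of Lemma 6

Assume $\mathcal E$, and let $I$ satisfy (8). Since $qt_0\le1/2$, we have $\rho^{-|I|}\le B:=e^{2C}$. Since $g\to\infty$, we also have $|I|\le v$, so (2) applies to the positions indexed by $I$.

Let $K=\{i:d_i=1\}$, which depends only on the witness. On these checks $a_{j,i}=h_{i,j}$. By (3), $\sum_{i\notin K}d_i\le M/L$. Hence $F_K(\mathbf 1_I)\le\varepsilon+o(1)$.

**Moving inside the disc.** Let $\mathbf y$ be a complex vector supported on $I$, with $|2y_l-1|\le1$ for all $l$. On $\mathcal E$ we have $x_l\ne j$ whenever $l\le k_j$. By (5),
$$|\partial_lF_K(\mathbf y)|\le\frac{3B}M\sum_{j\in S}(\gamma_{j,x_l}+\kappa)\le\frac{6BL}v. \tag{15}$$
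By (2), the middle expression summed over $l\in I$ is at most
$$\frac{3B}M\big(2gm|I|+O(M/L)\big)\le3B(C+1).$$
Define the constant $u_0=1-\varepsilon/(3B(C+1))$. Then $F_K(u_0\mathbf 1_I)\le2\varepsilon+o(1)$.

Choose $G\subseteq I$ minimizing $F_K(u_0\mathbf 1_G)+\varepsilon|G|/t$. As in Appendix B,
$$F_K(u_0\mathbf 1_G)\le3\varepsilon+o(1),\qquad|\partial_lF_K(u_0\mathbf 1_G)|\ge\varepsilon/t\quad(l\in G). \tag{16}$$

**Bounding the size of the core from below.** For $j\in S$, let $G_j=\{l\in G:l\le k_j\}$ and $b_j=(1+2u_0q/\rho)^{|G_j|}$. Then $1\le b_j\le B$. The product $\prod_{l\in G_j}(1-u_0\psi_{i,l})$ equals $b_j$ if check $i$ involves no position indexed by $G_j$, and is at least $-b_j$ otherwise. At least $v-Lm$ checks of $j$ belong to $K$. Therefore
$$F_K(u_0\mathbf 1_G)\ge\frac1M\sum_{j\in S}b_j\Big(v-Lm-2\sum_{l\in G}\gamma_{j,x_l}\Big)\ge\frac1M\sum_{j\in S}b_j\big(v-Lm-2g|G|\big)-o(1),$$
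where the last step uses (2). If $|G|\le(1-4\varepsilon)t_0$, this is at least $4\varepsilon-o(1)$, contradicting (16). Hence
$$(1-4\varepsilon)t_0<|G|\le Ct_0.$$

**Establishing visibility and counting.** In Section 4.2 take $T=\emptyset$ and $\alpha=\varepsilon$. Apply Lemma 4 at $u_0$, with $\Omega=\{|2u-1|<1\}$ and $J=[\varepsilon/2,\varepsilon]$. The resulting $\omega$ and $\nu$ depend only on $\varepsilon$ and $C$.

For every $l\in G$, (15) gives $|P_l|\le v^{-1+o(1)}$ on $\Omega$, and (16) gives $|P_l(u_0)|\ge v^{-1-o(1)}$. It follows that $\|P_l\|_\nu\ge v^{-1-o(1)}$. Since $d_i=1$ on $K$, (6) gives $V_l\le t(36BL/M)^2\le v^{-3+o(1)}$. By (7), every index of $G$ is $v^{-1-\varepsilon}$-visible for $F_K$.

For a fixed $G$, Lemma 3 bounds the probability of this event by
$$v^{-(1-2\varepsilon-o(1))(1-\varepsilon)^2(1-4\varepsilon)t_0}\le v^{-(1-8\varepsilon-o(1))t_0}.$$
There are at most $v^{o(t_0)}$ sets $G$ of size at most $Ct_0$. A union bound completes the proof. ∎

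## D Proof of Theorem 2

**Lemma 7.** *Fix $\sigma>1$. Let $\mathbf H$ satisfy (T1), and let $t=O(t^*)$. Let $\mathbf e$ be uniform among the errors of weight $t$ supported in a set $Y$ of at least $n/2$ positions. Let $Z$ be a set of $\Omega(n)$ positions, such that every check involving a position of $Z$ involves at least a fraction $\sigma\ln v/(4t)$ of $Y$. Then, with probability $1-o(1)$, the first out-of-place iteration flips $(1/2+o(1))|Z|$ positions of $Z$.*

*Proof.* First let $\mathbf e$ be the sum modulo $2$ of $t$ independent uniform unit vectors supported in $Y$. By (T1) and circulance, two checks share at most $n_0L$ positions. Take a fixed number $k\ge1$ of distinct checks, each involving a position of $Z$. The fraction $\mu$ of $Y$ involved in an odd number of them satisfies
$$\frac{k\sigma\ln v}{4t}-O(L/n)\le\mu<\frac12.$$
The product of their signs $(-1)^{s_i}$ therefore has expectation $(1-2\mu)^t=o(v^{-k/2})$.

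For distinct $j,j'\in Z$, expand a joint moment of fixed order $r$ of $v-2\,\mathtt{upc}_j$ and $v-2\,\mathtt{upc}_{j'}$. There are $O(v^{(r+k)/2})$ terms in which exactly $k$ checks occur an odd number of times. The moment thus differs by $o(v^{r/2})$ from its value for independent uniform signs.

The two positions share only $o(v)$ checks. By the method of moments, the two variables divided by $\sqrt v$ converge to independent standard normals, uniformly in $j,j'$. By Chebyshev's inequality, the empirical distribution of $(v-2\,\mathtt{upc}_j)/\sqrt v$ over $Z$ converges in probability to the standard normal law.

Finally, replace repeated draws by fresh distinct ones, which gives a uniform error of weight $t$ in $Y$. The expected number of repetitions is $O(t^2/n)=O(L)$. With probability $1-o(1)$, at most $L^2$ error coordinates change. By (T1), the counters of all other positions then change by at most $L^3=o(\sqrt v)$. The limiting distribution is unaffected, and the claim follows. ∎

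Whenever Lemma 7 applies, the capped decoder aborts with probability $1-o(1)$. Part i) follows by taking $Y$ and $Z$ to be all the positions, with $\sigma=\tau$.

For part ii), put $\ell=\lfloor\varepsilon p\rfloor$ and $v_1=\lceil6\varepsilon v\rceil$. Condition on the following two independent events.

- The set $A_0$ has $v_1$ elements in $[0,\ell)$, none in $[\ell,4\ell)$, and the rest in $[4\ell,p)$.
- The error avoids the positions $[0,\ell)$ of block $0$. Let $Y$ be the set of all other positions.

The first event has probability
$$\binom v{v_1}\varepsilon^{v_1}(1-4\varepsilon)^{v-v_1}e^{o(v)}\ge6^{-6\varepsilon v}e^{-5\varepsilon v-o(v)}\ge2e^{-16\varepsilon v}.$$
The second has probability $(1-\varepsilon/n_0)^te^{o(t)}\ge e^{-\varepsilon t}$. The conditioned key satisfies (T1) with probability $1-o(1)$, by (9) with $\mu=O(\kappa)$.

Check $i$ involves $|A_0\cap(i-[0,\ell))|$ positions outside $Y$. If $i\notin[0,2\ell)$, the interval $i-[0,\ell)$ is disjoint from $[0,\ell)$. The count is then hypergeometric, with mean at most
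$$\varepsilon v\,\frac{1-6\varepsilon}{1-4\varepsilon}\le\varepsilon(1-2\varepsilon)v-8\varepsilon^3v.$$
By Hoeffding's inequality, with probability $1-o(1)$ all these counts are at most $\varepsilon(1-2\varepsilon)v$. Every check outside $[0,2\ell)$ then involves a fraction of $Y$ that is at least
$$\frac{(n_0-\varepsilon+2\varepsilon^2)v}{n-\ell}\ge q\Big(1+\frac{2\varepsilon^2}{n_0}\Big).$$

Let $Z$ consist of the positions $j\in[-2\ell,-\ell]$ of block $0$. Since $A_0$ avoids $[\ell,4\ell)$, their checks $A_0+j$ avoid $[0,2\ell)$. Lemma 7 therefore applies with $\sigma=(1-\varepsilon^2/n_0)(1+2\varepsilon^2/n_0)>1$, and the conditional failure probability is $1-o(1)$. Multiplying by the probabilities of the two events proves part ii). ∎
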